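\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Enforcement of $K$-Step Opacity for All $K$ by Insertion: A Linear Cost Law and an Undecidable Budget Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite automaton that is $K$-step opaque for a sufficiently large $K$ is infinite-step opaque. This relation fails for enforcement by insertion, since fictitious events can postpone the disclosure of a secret. This paper determines how enforcement depends on $K$. We consider weak and strong opacity of partially observed nondeterministic automata, extended insertion functions under regular constraints, positive integer event costs, and an intruder that is unaware of the insertions. A finite game independent of $K$ decides whether $K$-step opacity is enforceable for every finite $K$. When it is, the least worst-case mean cost of insertion equals $\lambda K+O(1)$, with a computable bound on the error. If all events have the same cost, $\lambda$ is a rational number obtained from that game. If events cost 1 or 2, $\lambda$ can still be approximated to any precision, but it can be transcendental, and whether $\lambda\le 7/12$ is undecidable, even without insertion constraints. Consequently, no algorithm decides whether a given linear budget suffices for all $K$.
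\end{abstract}

\section{Introduction}
A partially observed system is opaque if an intruder that knows its model can never be sure of a secret. For secrets that lie in the past, $K$-step and infinite-step weak opacity hide whether the state was secret at a given instant \cite{SH11}, \cite{SH12}, and their strong versions hide whether a secret state was visited at all during a period \cite{FM15}, \cite{MYL21}. A system that is not opaque may be protected by inserting fictitious events before each actual output \cite{WL14}, or both before and after it \cite{LHL20}, possibly under constraints on the inserted strings \cite{LHL23a}.

The role of $K$ in verification is well understood. In \cite{YL17}, an $n$-state system is shown to be infinite-step weak opaque if and only if it is $(2^n-2)$-step weak opaque, and a similar bound for strong opacity is given in \cite{HZL22}. In \cite{BM23}, verification algorithms are obtained whose complexity does not depend on $K$. In \cite{LHL23}, Li, Hadjicostis, and Li verify the four notions for nondeterministic automata, using the bound of \cite{YL17} for infinite-step weak opacity. They leave open the enforcement of these notions by extended insertion functions under constraints.

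For one value of $K$, enforcement can be reduced to a game on a state estimator. This is done for edit functions in \cite{WBLO21} and for insertion functions in \cite{LL22}. In \cite{WL16}, insertion functions of least mean cost are obtained from a mean-payoff game. The estimators grow with $K$, so these methods do not tell which values of $K$ can be achieved or what a longer protection costs. Delayed disclosure is also studied in \cite{XLY24} and \cite{WBYY26}, where the mechanisms are supervisory control and delayed observations, respectively.

This paper solves the enforcement problem of \cite{LHL23} for all $K$ together. We assume regular constraints, positive integer event costs, and an intruder that takes the modified output for a genuine one. Let $C(K)$ be the least worst-case mean cost of enforcing $K$-step opacity. The following results hold for both weak and strong opacity.
\begin{enumerate}
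\item A system may be enforceable for every finite $K$ and yet not for $K=\infty$ (Example~\ref{ex:gap}). Whenever it is enforceable for every finite $K$, we have $|C(K)-\lambda K|\le\Delta$ for a real number $\lambda$ and a computable constant $\Delta$ (Theorem~\ref{th:linear}). We call $\lambda$ the \emph{price of delay}.
\item One game, independent of $K$, decides whether every finite $K$ is achievable and whether $\lambda=0$. For equal costs, it gives $\lambda$ exactly, as a rational number (Theorem~\ref{th:jump}). It is solved in exponential time for strong opacity and in doubly exponential time for weak opacity.
\item With costs 1 and 2, and without constraints, $\lambda$ can be transcendental. It is undecidable whether $\lambda\le7/12$, and whether a given linear function bounds $C(K)$ for all $K$ (Theorems~\ref{th:real} and~\ref{th:undec}).
\end{enumerate}

Several ideas come from other settings. The game in 2) is related to the alternating-color technique \cite{KPV09}, and the proof of 1) discards cycles of a play as in \cite{EM79}. The closest analogues of 3) concern weighted timed games \cite{BBR05}, \cite{BCR14}, \cite{BJM15}, where an opponent also uses costs to test a simulation. Those reductions use equality tests on clocks, whereas opacity imposes only lower bounds on elapsed time. We also use Hooper's theorem \cite{H66}, the affine encoding of Turing machines (see \cite{BBKPT01}), and the map underlying Kari's aperiodic tiles \cite{K96}.

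\section{Preliminaries}
For a string $w$ and $0\le i\le j\le|w|$, the \emph{interval} $(i,j]$ consists of the positions $i+1,\ldots,j$, and $w(i,j]$ is the substring at these positions. The interval $(i,j]$ contains $(i',j']$ if $i\le i'\le j'\le j$.

A system is a nondeterministic finite automaton (NFA) $G=(X,E,\delta,X_0)$ with $n=|X|$ states, observable events $E_o\subseteq E$, natural projection $P:E^*\to E_o^*$, secret states $X_S$, and non-secret states $X_{NS}=X\setminus X_S$. A \emph{run} is a path $x_0e_1x_1\cdots e_kx_k$ with $x_0\in X_0$. Its observation is $P(e_1\cdots e_k)$, and it visits $x_j$ at \emph{instant} $|P(e_1\cdots e_j)|$. The set of all observations is denoted by $L$. For $Y\subseteq X$, $UR(Y)$ is the unobservable reach of $Y$, and $UR_{NS}(Y)$ is the set of states reached from $Y\cap X_{NS}$ by unobservable paths that stay in $X_{NS}$.

A \emph{cost game} has finitely many positions, one of which is initial. In each round the \emph{plant} chooses an available event. The \emph{defender} then chooses a reply, which has a nonnegative integer cost and determines the next position. Only the cheapest reply leading to each position needs to be kept. By \cite{EM79} and \cite{ZP96}, the game has a value $\nu\in\mathbb Q_{\ge0}\cup\{\infty\}$ with the following properties.
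\begin{itemize}
\item[(G1)] If $\nu<\infty$, the defender has a positional strategy that always provides a reply and pays at most $\nu t+O(1)$ in $t$ rounds.
\item[(G2)] If $\nu>0$, the plant has a positional strategy that always provides an event and under which every reachable cycle has mean cost at least $\nu$. For $\nu=\infty$, no cycle is reachable.
\end{itemize}
The value and the strategies are computable in time polynomial in the size of the game and its largest cost. Dead ends are handled as usual. Where the plant can force the defender into having no reply, it uses an attractor strategy. The other positions form a mean-payoff game once a loop of cost 0 is added wherever the plant has no event. If there are $N$ positions, all but at most $N$ rounds of a play decompose into cycles. Hence, for $0<\nu<\infty$, the strategy in (G2) makes $t$ rounds cost at least $\nu(t-N)$.

\section{Opacity Notions}
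This section states the four notions in a common form and then defines their enforcement.

\begin{defn}\label{def:safe}
Let $w\in E_o^*$ and $0\le i\le|w|$. The string $w$ \emph{weakly exposes} instant $i$ if no run with observation $w$ visits a non-secret state at instant $i$. It \emph{strongly exposes} instant $i$ if every run with observation $w$ visits a secret state at some instant $i'\ge i$. For either notion, an interval $(i,j]$ of $w$ is \emph{bad} if $w(0,j]$ exposes some instant $i'\ge i$. For $K\in\mathbb N\cup\{\infty\}$, $w$ is \emph{$K$-safe} if it has no bad interval of length at most $K$. The system is \emph{$K$-step opaque} if every string of $L$ is $K$-safe.
\end{defn}

This gives the usual weak and strong notions, with $K=\infty$ standing for infinite-step opacity. From now on one of the two is fixed. An interval that contains a bad interval is bad. A string outside $L$ exposes every instant, so $K$-safe strings belong to $L$. We assume that $\varepsilon$ does not expose instant 0, since otherwise nothing can be enforced.

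\begin{defn}\label{def:ins}
Let $L_b,L_a\subseteq E_o^*$ be accepted by two NFAs, called the \emph{constraint automata}, with $m$ states in total. An \emph{extended insertion function} is a map $f:L\to E_o^*$ such that $f(\varepsilon)=\varepsilon$ and, for all $we\in L$ with $e\in E_o$,
$$f(we)=f(w)\,uev\quad\text{for some }u\in L_b,\ v\in L_a.$$
We call $uev$ a \emph{block} and $u,v$ its \emph{inserted strings}. The function \emph{enforces} $K$-step opacity if $f(w)$ is $K$-safe for all $w\in L$.
\end{defn}

\begin{defn}
Let each $e\in E_o$ have a positive integer cost $\kappa(e)$, extended additively to strings, and let $\kappa^*$ be the largest event cost. Let $\cost_f(t)$ be the largest total cost of the strings that $f$ inserts on an input of length at most $t$. Define
$$C(K)=\inf_f\ \limsup_{t\to\infty}\ \cost_f(t)/t,$$
where $f$ ranges over the functions that enforce $K$-step opacity, and $\inf\emptyset=\infty$.
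\end{defn}

\begin{rem}
The intruder cannot recognize inserted events, so it counts them as steps and examines every prefix of the output. The choice $L_b=E_o^*$, $L_a=\{\varepsilon\}$ gives the insertion functions of \cite{WL14}. In \cite{LHL20}, secrecy is tested only at the ends of blocks. Remark~\ref{rem:ends} treats that convention.
\end{rem}

\begin{exmp}\label{ex:gap}
Let $X=\{0,1,2,3\}$, $X_0=\{0\}$, $X_S=\{1\}$, and $E=E_o=\{a,b,c\}$. The transitions are $(0,a,1)$, $(0,a,2)$, $(1,b,3)$, $(2,b,2)$, $(3,b,3)$, and $(3,c,0)$. Each $c$ exposes the instant of the preceding $a$. For $K\ge1$, a string of $L$ is therefore $K$-safe if and only if each $c$ directly follows $b^K$. Take unit costs and no constraints. Inserting $b^{K-1}$ before each $c$ enforces $K$-step opacity, and the input $(abc)^t$ needs at least $(K-1)t$ insertions. Thus $C(K)=(K-1)/3$. No string containing $c$ is $\infty$-safe, so infinite-step opacity is not enforceable.
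\hfill$\square$
\end{exmp}

\section{Enforcement for a Given $K$}
This section constructs the estimators used later. Let $S\cdot e=\delta(UR(S),e)$, $S(\varepsilon)=X_0$, and $S(we)=S(w)\cdot e$. Then $w\in L$ if and only if $S(w)\neq\emptyset$. For weak opacity, define
$$\iota(S)=UR(UR(S)\cap X_{NS}),\quad Y\circ e=UR(\delta(Y,e)),$$
and for strong opacity, define
$$\iota(S)=UR_{NS}(S),\quad Y\circ e=UR_{NS}(\delta(Y,e)).$$
Extend $\circ$ to strings and put $Y_i(w)=\iota(S(w(0,i]))\circ w(i,|w|]$. This is the set of last states of those runs with observation $w$ that show instant $i$ not to be exposed. Hence $w$ exposes $i$ if and only if $Y_i(w)=\emptyset$.

The \emph{monitor} is a deterministic automaton on pairs $(S,F)$, where $S\subseteq X$ and $F$ is a family of subsets of $X$. Its transitions are
$$(S,F)\cdot e=\big(S\cdot e,\ \min(\{Y\circ e\mid Y\in F\}\cup\{\iota(S\cdot e)\})\big),$$
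where $\min$ keeps the inclusion-minimal sets. Write $[S]=(S,\{\iota(S)\})$, and let $Q$ be the set of pairs reachable from the pairs $[S]$, $S\subseteq X$. A state $(S,F)$ is \emph{bad} if $\emptyset\in F$, and \emph{good} otherwise. Bad states lead only to bad states. For a string $w$, we write
$$q(i,j)=[S(w(0,i])]\cdot w(i,j].$$

\begin{prop}\label{pr:mon}
(i) The interval $(i,j]$ is bad if and only if $q(i,j)$ is bad.
(ii) If $q\in Q$ has first component $S(w(0,i])$ and $q\cdot w(i,j]$ is good, then $(i,j]$ is not bad.
(iii) We have $|Q|\le2^{n+2^n}$ for weak opacity and $|Q|\le4^n$ for strong opacity.
\end{prop}

\begin{pf}
Since $\circ$ is monotone, the family in $q(i,j)$ consists of the minimal sets among $Y_{i'}(w(0,j])$, $i\le i'\le j$. This gives (i). In every state $(S,F)\in Q$, some member of $F$ is contained in $\iota(S)$. Thus $(S,F)\cdot v$ is bad whenever $[S]\cdot v$ is bad, which gives (ii). The first bound in (iii) counts all pairs. For strong opacity, $\iota(S)\circ e\subseteq\iota(S\cdot e)$, so by induction $F$ always consists of a single subset of $\iota(S)$.
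\end{pf}

The next proposition adapts the methods of \cite{WBLO21}, \cite{LL22}, and \cite{WL16} to regular constraints.

\begin{prop}\label{pr:fixed}
For each $K\in\mathbb N\cup\{\infty\}$, $C(K)$ is a computable element of $\mathbb Q_{\ge0}\cup\{\infty\}$. It is finite if and only if $K$-step opacity is enforceable.
\end{prop}

\begin{pf}
For $K=\infty$, use the monitor. For finite $K$, use the automaton that stores $S(w)$ and, for each $Y\subseteq X$, the least number $|w|-i\le K$ with $Y_i(w)=Y$, if there is one. Its state is good if no number is stored for $\emptyset$. In both cases, a string is $K$-safe if and only if it visits only good states.

Form a cost game whose positions are pairs $(S,q)$, where $S$ is $S(w)$ for the input $w$ and $q$ is the state reached by the output. The plant chooses $e$ with $S\cdot e\ne\emptyset$. A reply is a block $uev$ that visits only good states from $q$, and it costs $\kappa(uv)$. The cheapest replies are shortest paths in the product with the constraint automata. Enforcing functions are exactly the strategies that always provide a reply. By (G1) and (G2), the value is $C(K)$, and it is finite exactly when such a strategy exists.
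\end{pf}

\textbf{Complexity Analysis.}
For finite $K$, the automaton above has at most $2^n(K+2)^{2^n}$ states. For strong opacity the sets $Y_i(w)$ form a chain, which lowers the bound to $2^n(K+2)^n$ (cf.\ \cite{WBLO22}). For a fixed system, constraints, and costs, $C(K)$ is thus computed in time polynomial in $K$.

\section{Enforcement for All $K$}
This section converts an enforcing function for one large $K$ into an enforcing function for any other finite $K'$, at nearly proportional cost.

Write $z\equiv z'$ if the strings $z,z'$ induce the same map on $Q$ and the same reachability relation on the states of the constraint automata. This is a congruence with a finite and computable number $B$ of classes. Put
$$B_1=(2|Q|+1)B,\qquad D=4B_1(2^nB+2).$$
Let $f$ enforce $K$-step opacity, where $D\le K<\infty$. Let $K'\ge1$ and $\rho=K'/K$. A function $f'$ is constructed as follows.

Step 1: Cut each string inserted by $f$ into \emph{chunks} of length $K$, the last of which may be shorter. Let $y$ be the output. For each chunk $(a,b]$ and each $q\in Q$, mark the following positions when they exist:
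\begin{itemize}
\item position $i+1$, for the largest $i$ with $a\le i<b$ and $q(i,b)=q$;
\item the least position $j$ with $a<j\le b$ such that $q\cdot y(a,j]$ is bad.
\end{itemize}
The unmarked positions of a chunk form at most $2|Q|+1$ maximal intervals. Those of length at least $B$ are called \emph{long segments}. A block without long segments is \emph{short}. These notions depend only on the output up to the end of the block.

Step 2: Assign a replacement to each long segment $z$. In the graph of $\equiv$-classes, whose edges append one event, $z$ labels a path from the class of $\varepsilon$. This path decomposes into a simple path with fewer than $B$ edges and at least one simple cycle. Let $z_0$ label one of these cycles with least mean cost $\mu$. Then $\mu\le\kappa^*$ and $\mu(|z|-B)\le\kappa(z)$. Taking shortest paths to and from this cycle gives strings $z_-,z_+$ of length less than $B$ with $z_-z_0^hz_+\equiv z$ for all $h$. Choose the least $h$ with $h|z_0|\ge\rho(|z|+2D)$, and let $z'=z_-z_0^hz_+$. We have $\kappa(z')\le\mu\rho(|z|+2D)+3B\kappa^*$ and $B\le D$, so
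\begin{equation}\label{eq:repl}
|z'|\ge\rho(|z|+2D),\quad \kappa(z')\le\rho\kappa(z)+3\kappa^*D(\rho+1).
\end{equation}

Step 3: Let $f'$ keep a \emph{virtual input} $\tilde w$, initially $\varepsilon$. On an actual event $e$, it takes the block that $f$ produces for $e$ after $\tilde w$, outputs this block with all long segments replaced, and appends $e$ to $\tilde w$.

Step 4: Write $\tilde w=w_0w_1$, where $w_1$ is the longest suffix whose blocks are all short. Suppose that $w_1$ has a proper prefix $w_2$ such that $S(w_0w_2)=S(w_0w_1)$ and the strings that $f$ outputs along $w_2$ and along $w_1$, after $w_0$, are equivalent. In that case replace $\tilde w$ by $w_0w_2$. Return to Step 3.

The actual input $w$ always satisfies $S(w)=S(\tilde w)$, so $f'$ is defined on $L$. Each replacement is made inside one inserted string and preserves its class. Hence $f'$ respects the constraints.

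\begin{prop}\label{pr:seg}
Let $y=f(\tilde w)$ for a virtual input $\tilde w$.
(i) The first and last positions of an inclusion-minimal bad interval of $y$ lie in no long segment.
(ii) An interval of $y$ that meets no long segment has length at most $D$.
\end{prop}

\begin{pf}
(i) Let $(i,j]$ be a minimal bad interval. Since $y$ is $K$-safe, $j-i>K$. If $i+1$ lies in a chunk $(a,b]$, then $b<j$. An index $i'$ with $i<i'<b$ and $q(i',b)=q(i,b)$ would make $(i',j]$ bad, so $i+1$ is marked. If $j$ lies in a chunk $(a,b]$, then $a>i$. By minimality, $j$ is the least position for which $q(i,a)\cdot y(a,j]$ is bad, so $j$ is marked.

(ii) Within one chunk, the interval has at most $2|Q|+(2|Q|+1)(B-1)<B_1$ positions. As $K\ge B_1$, it meets at most two chunks of any inserted string, and so it has at most $4B_1$ positions in any block. By Step 4, $\tilde w$ has at most $2^nB$ consecutive short blocks. The interval therefore meets at most $2^nB+2$ blocks.
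\end{pf}

\begin{prop}\label{pr:scale}
The function $f'$ enforces $K'$-step opacity. Moreover, with $A=4\kappa^*D(4|Q|+3)$,
\begin{equation}\label{eq:scale}
\frac{C(K')}{K'}\le\frac{C(K)}K+A\Big(\frac1K+\frac1{K'}\Big)\Big(1+\frac{C(K)}K\Big).
\end{equation}
\end{prop}

\begin{pf}
Let $w\ne\varepsilon$ be an actual input and $\tilde w$ its virtual input. By induction on $|w|$, there are factorizations into \emph{pieces}
$$f(\tilde w)=y_0z_1y_1\cdots z_ky_k,\quad f'(w)=y_0'z_1'y_1'\cdots z_k'y_k',$$
where $z_1,\ldots,z_k$ are the long segments, $z_h'$ replaces $z_h$, and $y_h\equiv y_h'$. Indeed, Step 3 extends both factorizations, and Step 4 only changes $y_k$ to an equivalent string. By Proposition~\ref{pr:mon}(i), a union of consecutive pieces is bad in one string if and only if the corresponding union is bad in the other.

Let $I$ be a bad interval of $f'(w)$. We show that $|I|>K'$. As $K'\ge1$, we may assume that $I$ is nonempty. Extend $I$ to the smallest union of consecutive pieces that contains it. The corresponding union in $f(\tilde w)$ contains a minimal bad interval $J$, and $|J|>K\ge D$. By Proposition~\ref{pr:seg}(ii), $J$ meets some number $r\ge1$ of long segments. By Proposition~\ref{pr:seg}(i), they lie strictly between the first and last positions of $J$. None of them is thus the first or last piece of the union, and their replacements lie inside $I$. If $Z$ is their total length, then
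$$K<|J|\le Z+(r+1)D\le Z+2rD.$$
Now \eqref{eq:repl} gives $|I|\ge\rho(Z+2rD)>K'$.

For the cost, let $|w|\le t$, so that $|\tilde w|\le t$. Every inserted event costs at least 1. Hence $f(\tilde w)$ has at most $2t+\cost_f(t)/K$ chunks, and
$$k+t\le(4|Q|+3)\big(t+\cost_f(t)/K\big).$$
The blocks used in Step 3 contain $k$ long segments in total. Their remaining positions form at most $k+t$ intervals, each lying in one block and having length at most $D$. By \eqref{eq:repl}, the cost of $f'$ on $w$ is at most $\rho\cost_f(t)+4\kappa^*D(\rho+1)(k+t)$. Therefore
$$\cost_{f'}(t)\le\rho\cost_f(t)+A(\rho+1)\big(t+\cost_f(t)/K\big).$$
Dividing by $tK'$, letting $t\to\infty$, and taking the infimum over $f$ gives \eqref{eq:scale}.
\end{pf}

\begin{thm}\label{th:linear}
Consider an NFA with regular constraints and positive integer costs, for which $K$-step weak (respectively, strong) opacity is enforceable for every finite $K$. There are a real number $\lambda\ge0$ and a rational number $\Delta$, the latter computable from these data, such that
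$$|C(K)-\lambda K|\le\Delta\quad\text{for all }K\in\mathbb N.$$
In particular, $\lambda$ can be computed to any given precision.
\end{thm}

\begin{pf}
By Proposition~\ref{pr:fixed}, $H=(1+C(D)/D)(1+2A/D)$ is finite and computable. Inequality \eqref{eq:scale} with $K=D$ gives $1+C(K')/K'\le H$ for all $K'\ge D$. Applying \eqref{eq:scale} in both directions, we obtain
$$\Big|\frac{C(K)}K-\frac{C(K')}{K'}\Big|\le AH\Big(\frac1K+\frac1{K'}\Big)\quad(K,K'\ge D).$$
So $C(K')/K'$ converges to some $\lambda\le H$. Letting $K'\to\infty$ proves the claim for $K\ge D$ with $\Delta=AH$. For $K<D$, both $C(K)\le C(D)$ and $\lambda K$ lie in $[0,DH]$, and $D\le A$. Finally, the computable number $C(K)/K$ is within $\Delta/K$ of $\lambda$.
\end{pf}

\textbf{Complexity Analysis.}
For a fixed system, constraints, and costs, the price of delay $\lambda$ is obtained within an error $\eta$ in time polynomial in $1/\eta$. The constants $D$ and $\Delta$ can be very large. The next section decides the hypothesis of Theorem~\ref{th:linear} without them.

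\section{Enforcement with Equal Costs}
By repeating a loop for $K$ steps, the defender makes all earlier instants irrelevant. The \emph{jump game} treats this as a single move. It is constructed as follows.

Step 1: Let $\gamma$ be a state of a constraint automaton, and let $q,q'\in Q$ have the same first component. Allow a \emph{jump} from $q$ to $q'$ at $\gamma$ if some nonempty string $z$ labels a cycle at $\gamma$ and satisfies $q\cdot z=q$ and $q'\cdot z=q'$. Such a $z$ can be chosen with length at most $B_2=m|Q|^2$.

Step 2: Take as positions the $N=2^n|Q|$ pairs $(S,q)$, with initial position $(X_0,[X_0])$. At $(S,q)$ the plant chooses $e$ with $S\cdot e\ne\emptyset$.

Step 3: A reply consists of a block $uev$, accepting paths for $u$ and $v$ in the constraint automata, and a path of the monitor from $q$ that reads $uev$. While $u$ or $v$ is read, this path may be interrupted by jumps at the current constraint state. All states of the path must be good. If it ends in $q'$, the next position is $(S\cdot e,q')$. The cost of the reply is its number of jumps.

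Let $\nu$ be the value of this game, and put $D_2=2B_2(N+2)$ and $K_0=D_2+B_2$.

\begin{exmp}
In Example~\ref{ex:gap}, the string $ab$ leads the monitor to $(\{2,3\},\{\{2\}\})$, from which $c$ leads to a bad state. The event $b$ fixes both this state and $[\{2,3\}]$. The defender can thus jump to $[\{2,3\}]$, from which $c$ leads back to $[\{0\}]$. One jump is needed for each $c$, and $\nu=1/3$.
\hfill$\square$
\end{exmp}

\begin{thm}\label{th:jump}
Consider an NFA with regular constraints and positive integer costs. For weak or strong opacity, the following are equivalent:
(a) $\nu<\infty$;
(b) $K$-step opacity is enforceable for every finite $K$;
(c) $K_0$-step opacity is enforceable.
When they hold, $\nu\le\lambda\le\kappa^*\nu$. If in addition all events have the same cost, then $\lambda$ is the rational number $\kappa^*\nu$.
\end{thm}

\begin{pf}
We first take unit costs. Clearly (b) implies (c).

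(a)$\Longrightarrow$(b) Follow the strategy in (G1). Carry out each jump by inserting $z^{\lceil K/|z|\rceil}$, with $z$ as in Step 1. This respects the constraints.

We claim that after any output prefix $y$, the current monitor state is $\hat q\cdot y(o,|y|]$ for some $o\le\max\{0,|y|-K\}$ and some $\hat q$ with first component $S(y(0,o])$. This holds initially with $o=0$, and reading an event preserves it. For a jump from $q$ to $q'$, let the monitor follow the cycle at $q$ while the power of $z$ is output. The states of this cycle are good because $q$ is good. Afterwards, move $o$ to the beginning of this power and take $\hat q=q'$. The power has length at least $K$ and fixes $q'$, so the claim holds again.

The current state is always good. By Proposition~\ref{pr:mon}(ii), no bad interval of length at most $K$ ends at $|y|$, so the output is $K$-safe. A cheapest reply need not repeat a pair $(\gamma,q)$, and hence has at most $m|Q|$ events and jumps. Each jump adds at most $K+B_2$ events. Thus
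\begin{equation}\label{eq:up}
C(K)\le\nu(K+B_2)+m|Q|.
\end{equation}

(c)$\Longrightarrow$(a) Let $f$ enforce $K$-step opacity for some finite $K\ge K_0$. We may assume $\nu>0$. Let the plant use the strategy in (G2). The defender replies with the blocks of $f$ and adds jumps to them. It keeps an \emph{origin} $o$, initially 0, such that the monitor state at output position $j$ is $q(o,j)$. By Proposition~\ref{pr:mon}(i), this state is good as long as $j\le o+K$.

Call $(o+K-D_2,o+K]$ the \emph{window}. Let $(j_0,j_0+B_2]$ be the first interval of length $B_2$ in the window that lies in one inserted string, and let $\gamma_j$ be the constraint state at position $j$. Among the triples $(\gamma_j,q(o,j),q(j_0,j))$ with $j_0\le j\le j_0+B_2$, two coincide, say for $j_1<j_2$. So a jump from $q(o,j_2)$ to the good state $q(j_0,j_2)$ is allowed. The defender makes it at position $j_2$ and takes $j_0$ as the new origin. This rule uses only the current and earlier blocks. Since $K-D_2\ge B_2$, the new window lies after position $j_2$.

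Suppose that the output reached the end of a window containing no such interval. Each block would then have fewer than $2B_2$ positions in the window. The window would thus contain $N$ consecutive complete blocks, all of them legal replies without jumps. These rounds would contain a cycle of cost 0, contrary to (G2).

The defender therefore always has a reply, the play is infinite, and $\nu<\infty$. In $t$ rounds there are at least $\nu(t-N)$ jumps, and each advances the origin by at least $K-D_2$. Only $t$ output events are actual, so
\begin{equation}\label{eq:low}
C(K)\ge\nu(K-D_2)-1\qquad(K\ge K_0).
\end{equation}
This also holds trivially when $\nu=0$.

By \eqref{eq:up} and \eqref{eq:low}, $\lambda=\nu$ for unit costs. The remaining claims follow because each event costs between 1 and $\kappa^*$.
\end{pf}

\textbf{Complexity Analysis.}
Jumps and cheapest replies are found by graph searches, and cheapest replies cost at most $m|Q|$. The game is therefore built and solved in time polynomial in $2^n|Q|$, $m$, and $|E|$. Up to a polynomial factor in $m$ and $|E|$, this is $2^{O(n)}$ for strong opacity and $2^{O(2^n)}$ for weak opacity. If $\nu=\infty$, every achievable $K$ is below $K_0\le7m2^n|Q|^3$, and the largest one, if any, is found with Proposition~\ref{pr:fixed}. That proposition also decides the case $K=\infty$. Thus the whole set of achievable values of $K$ is computable.

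\begin{rem}
When $\nu<\infty$, one table with $N$ positions serves every finite $K$. Only the number of repetitions of its loops changes. For equal costs, its mean cost exceeds $C(K)$ by at most a constant independent of $K$.
\end{rem}

\begin{rem}\label{rem:ends}
Theorems~\ref{th:linear} and~\ref{th:jump} also hold if secrecy is tested only at the ends of blocks, that is, if $f(w)$ is only required to have no bad suffix of length at most $K$. In both games, a reply then only has to end in a good state, and the proof of Theorem~\ref{th:jump} uses goodness only at the ends of blocks. In Proposition~\ref{pr:scale}, $I$ is a suffix, and we take for $J$ the shortest bad suffix of $f(\tilde w)$. Its first position lies in no long segment, by the argument of Proposition~\ref{pr:seg}(i). This suffices, because $I$ contains all pieces of the union after the first one.
\end{rem}

\section{Enforcement with Unequal Costs}
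With unequal costs, the defender may gain by dividing a wait of $K$ steps among several loops before it knows the next actual event. The proportions of this division act as real variables. This section shows that they can simulate a Turing machine. Enforcement is understood as in Definition~\ref{def:ins}.

We first express waiting times by opacity. Consider a partial deterministic finite automaton (DFA) with finitely many \emph{timers}, in which each transition first \emph{checks} some timers and then \emph{starts} some timers.

\begin{prop}\label{pr:timer}
From such a DFA one can construct an NFA with the same generated language, and with all events observable, that has the following property for both weak and strong opacity. A generated string is $K$-safe if and only if each check comes more than $K$ steps after the latest earlier start of the same timer, whenever there is such a start.
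\end{prop}

\begin{pf}
Add to the state one bit per timer, initially 1, and a flag, initially off. A transition is enabled only if the bits of its checked timers are 1. It then guesses new bits for its started timers, and the flag is on exactly when one of these guesses is 1. States with the flag on are secret.

In a generated string, call a start \emph{used} if it is the latest earlier start for some check. Every run must guess 1 at each used start, and one run guesses 1 only there. So the string weakly exposes exactly the instants of used starts, and it strongly exposes exactly the instants up to the last of them. Applying this to each prefix proves the claim.
\end{pf}

Let $\mathcal A,\mathcal B$ be finite nonempty sets. For $a\in\mathcal A$, $b\in\mathcal B$, and $x,x'\in[0,1]^d$, let
$$\ell_{ab}(x,x')=\alpha_{ab}\cdot x+\beta_{ab}\cdot x'+\theta_{ab}$$
be an affine form with integer coefficients of absolute value at most $M$, where $M\ge1$. Put $\Lambda=M(2d+1)$, so that $|\ell_{ab}|\le\Lambda$, and
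$$g(x,x')=\min_{a\in\mathcal A}\max_{b\in\mathcal B}\ell_{ab}(x,x').$$
Let $\bar g$ be the infimum of the mean of $g(x^{j-1},x^j)$ over all periodic sequences $(x^j)$ in $[0,1]^d$. Replacing $x^T$ by $x^0$ shows that every sequence satisfies
\begin{equation}\label{eq:close}
\textstyle\sum_{j=1}^Tg(x^{j-1},x^j)\ge T\bar g-2\Lambda.
\end{equation}
With $R=7\Lambda$ and $W=6\Lambda$, a system $G_g$ is constructed as follows.

Step 1: Take as events the elements of $\mathcal A$ and $\mathcal B$, the \emph{markers} $\mathsf m_{i,1},\mathsf m_{i,2},\mathsf m_{i,3}$ for $1\le i\le d$, and $\sharp,\diamond,\mathsf h,\mathsf l$. The events $\diamond$ and $\mathsf h$ cost 2, and all others cost 1. Form a DFA that generates a sequence of \emph{stages}. Stage $j$ consists of an event $a_j\in\mathcal A$, all $3d$ markers once each in any order, the event $\sharp$, and an event $b_j\in\mathcal B$.

Step 2: In stage $j$, let $\alpha,\beta,\theta$ be the coefficients for $(a_{j-1},b_{j-1})$, where $(a_0,b_0)$ is an arbitrary fixed pair. Give $\mathsf m_{i,1}$, $\mathsf m_{i,2}$, and $\mathsf m_{i,3}$ the \emph{weights} $-2M$, $M+\beta_i$, and $M+\alpha_i$. At each state between $a_j$ and $\sharp$, let $r$ be $R+\theta$ plus the weights of the markers still to come in this stage. Then $W\le r\le3W/2$. Attach to this state a \emph{waiting cycle} labeled $\mathsf h^{r-W}\mathsf l^{2W-r}$, which has length $W$ and cost $r$.

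Step 3: At the states just before $a_j$ and just before $b_j$, attach an \emph{idle cycle} labeled $\diamond e$ for each event $e\notin\mathcal B\cup\{\sharp\}$.

Step 4: Let the events $\sharp$, $\mathsf m_{i,1}$, and $\mathsf m_{i,2}$ of each stage start timers. These are checked by $\sharp$, $\mathsf m_{i,2}$, and $\mathsf m_{i,3}$ of the next stage, respectively. Two copies of each timer, used in alternate stages, suffice. Apply Proposition~\ref{pr:timer}.

Step 5: Add a separate component with two secret states, one of them initial, that generates the prefixes of $(\sharp\mathcal B)^*$. Its runs are secret at every instant, so it adds inputs without changing the $K$-safe strings.

\begin{thm}\label{th:real}
Consider $G_g$ with $L_b=E_o^*$ and with $L_a=\{\varepsilon\}$ or $L_a=E_o^*$. For both weak and strong opacity, $K$-step opacity is enforceable for every finite $K$, and
$$\lambda=\frac{R+\bar g}{2W}=\frac7{12}+\frac{\bar g}{12\Lambda}.$$
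\end{thm}

\begin{pf}
Given vectors $x^1,x^2,\ldots\in[0,1]^d$, put $x^0=x^{-1}=0$. With the coefficients used in stage $j$, define
\begin{multline*}
\Phi_j=R+\theta+\textstyle\sum_i\big(-2Mx_i^j+(M+\beta_i)x_i^{j-1}\\
+(M+\alpha_i)x_i^{j-2}\big).
\end{multline*}
The terms with $M$ telescope, and hence
\begin{equation}\label{eq:tel}
\sum_{j=1}^T\Phi_j=\sum_{j=1}^T\big(R+\ell_{a_jb_j}(x^{j-1},x^j)\big)+O(1).
\end{equation}
Implicit constants below depend neither on $K$ nor on the length of the input.

($\le$) Fix $\eta>0$ and a periodic sequence $(x^j)_{j\ge1}$ on which $g$ has mean at most $\bar g+\eta$. In every input, the occurrences of $\sharp$ and of events of $\mathcal B$ alternate, beginning with $\sharp$. Insert $\diamond$ before any other event, which completes an idle cycle. Insert nothing before an event of $\mathcal B$.

Before the $j$-th $\sharp$, insert an event $a_j$ that attains the minimum in $g(x^{j-1},x^j)$, followed by $k=\lfloor K/W\rfloor+1$ waiting cycles and the markers. Place $\mathsf m_{i,1}$, $\mathsf m_{i,2}$, and $\mathsf m_{i,3}$ after $\lfloor kx_i^j\rfloor$, $\lfloor kx_i^{j-1}\rfloor$, and $\lfloor kx_i^{j-2}\rfloor$ of these cycles. Exactly $k$ waiting cycles separate each start from its check, and $kW>K$. So the output is $K$-safe.

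The string inserted before the $j$-th $\sharp$ costs $k\Phi_j+O(1)$. Moreover, $\ell_{a_jb_j}(x^{j-1},x^j)\le g(x^{j-1},x^j)$ for every $b_j$. An input of length $t$ has at most $(t+1)/2$ occurrences of $\sharp$. By \eqref{eq:tel},
$$C(K)\le K(R+\bar g+\eta)/(2W)+O(1).$$

($\ge$) Let $f$ enforce $K$-step opacity. Its outputs are then generated by the DFA and obey the timers. Let $\tau_j$ be the output position of the $\sharp$ of stage $j$, with $\tau_0=0$. Let $\tau_{j-1}+p_{i,h}^j$ be the position of $\mathsf m_{i,h}$ in stage $j$. Define $s_0=s_{-1}=0$ and, for $j\ge1$,
$$s_j=\max\{0,\tau_j-\tau_{j-1}-K\},\quad x_i^j=\min\{1,p_{i,1}^j/K\}.$$
The timers give $\tau_j-\tau_{j-1}=K+s_j$ and $p_{i,h+1}^j\ge p_{i,h}^{j-1}-s_{j-1}$ for $j\ge2$ and $h=1,2$. Consequently, for all $j\ge1$,
\begin{equation}\label{eq:off}
\begin{gathered}
p_{i,1}^j\le Kx_i^j+s_j,\qquad p_{i,2}^j\ge Kx_i^{j-1}-s_{j-1},\\
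p_{i,3}^j\ge Kx_i^{j-2}-s_{j-1}-s_{j-2}.
\end{gathered}
\end{equation}

We choose an input of $t$ pairs $\sharp b$ as follows. Once $f$ has placed an actual $\sharp$ in some stage $j$, the values $a_j$, $x^{j-1}$, and $x^j$ are determined. The next actual event is a $b$ that maximizes $\ell_{a_jb}(x^{j-1},x^j)$. If $f$ places it in the same stage, call this stage \emph{tested}. Let the last actual event lie in stage $T$, and let $U$ of the stages $1,\ldots,T$ be untested. Different pairs occupy different stages, and a pair occupies either one tested stage or two untested ones. So $t\le(T-U)+U/2$, that is, $U\le2(T-t)$.

At $(x^{j-1},x^j)$ we have $\ell_{a_jb_j}\ge g$ if stage $j$ is tested, and $\ell_{a_jb_j}\ge g-2\Lambda$ in any case. Since $R+\bar g\ge6\Lambda$, \eqref{eq:close} and \eqref{eq:tel} give
\begin{equation}\label{eq:phi}
\begin{split}
\textstyle\sum_{j=1}^T\Phi_j&\ge T(R+\bar g)-2\Lambda U-O(1)\\
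&\ge t(R+\bar g)+2\Lambda(T-t)-O(1).
\end{split}
\end{equation}

It remains to compare this sum with the cost. Charge each position of $(\tau_{j-1},\tau_j]$ the amount $r/W$, where $r$ is $R+\theta$ plus the weights of the markers of stage $j$ at or after that position. Each charge is at most $3/2$. A waiting cycle costs exactly its total charge, and an idle cycle costs at least its total charge. On the chosen input, all events of these cycles are inserted. The interval has at most $3d+3$ other positions. The inserted events in it therefore cost at least
\begin{multline*}
\frac1W\Big((R+\theta)(\tau_j-\tau_{j-1})+\sum_i\big(-2Mp_{i,1}^j\\
+(M+\beta_i)p_{i,2}^j+(M+\alpha_i)p_{i,3}^j\big)\Big)-O(1).
\end{multline*}
The numbers $M+\beta_i$ and $M+\alpha_i$ lie in $[0,2M]$. Substitute \eqref{eq:off}, use $\tau_1\ge s_1$ for the first stage, and sum over $j\le T$. Each $s_j$ then has a coefficient of at least $(R-M-8Md)/W\ge0$ and can be dropped. The total cost is thus at least
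$$\frac KW\sum_{j=1}^T\Phi_j-O(T)-O(K).$$
Write $O(T)=O(t)+O(T-t)$. For large $K$, the second part is absorbed by the term $2\Lambda(T-t)$ in \eqref{eq:phi}. Hence $\cost_f(2t)\ge tK(R+\bar g)/W-O(t)-O(K)$, and
$$C(K)\ge K(R+\bar g)/(2W)-O(1).$$
Dividing both bounds by $K$ and letting $K\to\infty$ and then $\eta\to0$ completes the proof.
\end{pf}

\begin{exmp}\label{ex:log}
This example uses multiplication by 2 or $2/3$, as in \cite{K96}. Let $d=1$, $\xi=1+2x$, $\xi'=1+2x'$, and
$$g(x,x')=3\min_{a\in\{0,1\}}\big(a+|\xi'-2\cdot3^{-a}\xi|\big).$$
The affine forms are $\pm(6x'-12x-3)$ for $a=0$ and $3\pm(6x'-4x+1)$ for $a=1$. So $M=12$ and $\Lambda=36$. Since $\xi'\ge1$, we have $\log_3\zeta\le\log_3\xi'+|\zeta-\xi'|$ for all $\zeta>0$. Taking $\zeta=2\cdot3^{-a}\xi$ yields
$$g(x,x')/3\ge\log_32+\log_3\xi-\log_3\xi'.$$
Summing over a period gives $\bar g\ge3\log_32$. The displayed inequality is an equality along the orbits of the map of $[1,3]$ that sends $\xi$ to $2\xi$ for $\xi\le3/2$ and to $2\xi/3$ otherwise. By \eqref{eq:close}, $\bar g=3\log_32$. The price of delay of $G_g$ is therefore
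$$\lambda=\frac7{12}+\frac{\log_32}{144},$$
which is transcendental by the Gelfond--Schneider theorem.
\hfill$\square$
\end{exmp}

\begin{thm}\label{th:undec}
Consider NFAs with all events observable, costs in $\{1,2\}$, $L_b=E_o^*$, and $L_a=\{\varepsilon\}$ (or $L_a=E_o^*$), for which $K$-step opacity is enforceable for every finite $K$. For both weak and strong opacity:
(i) the price of delay can be transcendental;
(ii) it is undecidable whether $\lambda\le7/12$;
(iii) it is undecidable, given also a rational number $c$, whether $C(K)\le7K/12+c$ for all $K\in\mathbb N$.
\end{thm}

\begin{pf}
Part (i) is Example~\ref{ex:log}. For (ii), call a deterministic one-tape Turing machine \emph{immortal} if it runs forever from some configuration, where the control state and the contents of the two-way infinite tape are arbitrary. Immortality is undecidable \cite{H66}.

Let the tape symbols be $0,\ldots,k-1$, and number the pairs of a control state and a scanned symbol by $1,\ldots,H$. Take $d=3$. The coordinates $x_1$ and $x_2$ stand for the tape to the left and to the right of the head, and $x_3$ stands for the pair. An element of $\mathcal A$ consists of a non-halting pair $h$ and the symbol $\sigma$ to be scanned next. These determine the written symbol $\sigma'$, the direction, and the next pair $h'$. For a move to the right, consider the equations
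\begin{gather*}
Hx_3=h,\qquad Hx_3'=h',\\
2kx_1'=x_1+2\sigma',\qquad 2kx_2=x_2'+2\sigma.
\end{gather*}
For a move to the left, exchange the first two coordinates. Let the eight forms $\ell_{ab}$ be the differences of the two sides of these equations, with both signs. Then $g\ge0$, and $g(x,x')=0$ exactly when the equations of some $a$ hold. Call a sequence \emph{exact} if $g$ vanishes on all its consecutive pairs.

An infinite computation gives an infinite exact sequence: encode a half-tape $\sigma_1\sigma_2\cdots$, read away from the head, by $\sum_i2\sigma_i(2k)^{-i}$. Conversely, in an equation $2ky=y'+2\sigma$ with $y'\in[0,1]$, the number $y$ determines both $\sigma$ and $y'$. Along an exact sequence, the first two coordinates thus act as stacks, from which each stored symbol is read back correctly. An infinite exact sequence therefore describes an infinite computation, whose initial tape holds in each visited cell the symbol first read there.

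If an infinite exact sequence exists, then $\bar g=0$ by \eqref{eq:close}. If none exists, then by continuity of $g$ and compactness there is a $T$ for which no sequence $x^0,\ldots,x^T$ is exact. The sum of $g$ along such sequences then has a positive minimum, so $\bar g>0$. By Theorem~\ref{th:real}, $G_g$ has $\lambda\le7/12$ if and only if the machine is immortal.

For (iii), compute $\Delta$ as in Theorem~\ref{th:linear}. Then $C(K)\le7K/12+\Delta$ holds for all $K$ if and only if $\lambda\le7/12$.
\end{pf}

\section{Conclusions and Future Works}
The enforcement of $K$-step and infinite-step weak and strong opacity by extended insertion functions under regular constraints has been studied for all $K$ together. The set of achievable values of $K$ is computable, and it may contain every finite $K$ without containing $\infty$. When every finite $K$ is achievable and event costs are positive integers, the optimal mean cost is linear in $K$ up to a bounded error. Its slope is a computable rational number for equal costs. With costs 1 and 2 it can be approximated, but no algorithm compares it exactly with a rational threshold. Events of cost zero, intruders that know the insertion function, and the analogue of Theorem~\ref{th:undec} under the convention of Remark~\ref{rem:ends} remain to be studied.

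\end{document}
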